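# Memory cost of encrypted nonlinear digital controllers with bounded multiplicative depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear controller can run on encrypted data without bootstrapping if it is written as an auto-regressive model with exogenous inputs (ARX model) and its output is re-encrypted. This paper shows that the window of past inputs stored by such a model cannot be compressed in general. We consider periodic digital controllers with an $n$-bit state and an $\ell$-bit input, whose state is determined by the last $N$ inputs and outputs. An implementation must reproduce the output exactly. It may use any bounded multiplicative depth, unlimited linear recursion, and $R$ additional re-encrypted bits per step. With $H=\min\{N,n/R\}$, the worst-case memory is $\Theta(n+\ell H)$ plaintext bits, provided that $H$ exceeds a constant and $\ell H\le 2^{(1-\eta)n}$ for a fixed $\eta>0$. When only the output is re-encrypted, the worst case over all finite $N$ is $2^{n-o(n)}$ bits, whereas $n$ bits suffice with bootstrapping. When $\ell H$ is a large multiple of $n$, the lower bound also holds for random inputs, unless the depth is exponential in $n$. Finally, for $\ell\ge n$ and a stated range of $R$, almost every state update map needs $\Theta(\ell n/R)$ bits.

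## 1. Introduction

Encrypted control lets a remote server compute control inputs without learning the signals of the plant (Kogiso and Fujita, 2015). The sensor encrypts each measurement, the server evaluates the control law homomorphically, and only the actuator decrypts. For a dynamic controller, the state passes through new operations at every step, while a leveled cryptosystem supports only a bounded multiplicative depth (Brakerski et al., 2012). Bootstrapping (Gentry, 2009) removes the bound, at a high computational cost.

For linear controllers, bootstrapping can be avoided with little extra memory. The state can be reset periodically (Murguia et al., 2020), or updated by a linear recursion with an integer matrix (Cheon et al., 2018; Kim et al., 2023). It can also be replaced by a short input-output history (Teranishi et al., 2024; Lee et al., 2025). Several of these methods have the actuator re-encrypt the controller output, which it has to decrypt in any case.

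For nonlinear controllers, Kim et al. (2021) showed that output re-encryption suffices whenever the output is a function of finitely many past inputs and outputs. Hong et al. (2025) obtained such an ARX model, with arbitrarily small error, from a stable observer form of the controller. They named the relaxation of the observer assumption as future work. Jung et al. (2026) retain bootstrapping instead, and point to long histories and additional communication as drawbacks of the ARX approach. These works give constructions, and leave open whether the drawbacks are avoidable. A better reformulation might store little more than the controller state, as in the linear case.

This paper shows that no such reformulation exists in general for exact implementations of digital controllers. Let $n$, $\ell$, $N$, $R$ and $H$ be as in the abstract.

- The worst-case memory is $\Theta(n+\ell H)$, if $H$ exceeds a constant and $\ell H\le2^{(1-\eta)n}$ (Theorem 6). Up to a constant factor, the server must store the whole input window, or as many inputs as arrive while the state is sent through the actuator. No bounded depth, however large, reduces this cost.
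- With output re-encryption alone, the worst case over finite $N$ is $2^{n-o(n)}$ bits (Corollary 7). Already a quadratic controller with two states and period $k+1$ needs at least $k$ real registers if the operations are continuous (Proposition 4).
- If $\ell\ge n$, and $R$ is at least the output length and $\log(2\ell)$ and at most $n/100$, then almost every state update map has memory cost $\Theta(\ell n/R)$ (Theorem 11).

We are not aware of an earlier memory lower bound of this kind for nonlinear encrypted control. The key idea is to make the controller state ambiguous to the stored values of one multiplicative depth after another. This resembles round elimination for pointer chasing (Nisan and Wigderson, 1993). The proofs also use polynomial hashing (Wegman and Carter, 1981), and the principle that a small memory leaves randomness in the data it has read (Nisan and Zuckerman, 1996). Setting aside states of large conditional probability is a device from time-space lower bounds for learning (Raz, 2016; Garg et al., 2018).

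The rest of the paper is arranged as follows. Section 2 defines the implementations and their memory. Section 3 proves the matching bounds, and Section 4 treats typical controllers. Section 5 evaluates the bounds for one example, and Section 6 concludes.

*Notation:* Logarithms are to base 2, and $n/0:=\infty$. The field with $q$ elements is $\mathbb F_q$, and $|S|$ is the size of a set $S$. For $z=(z_1,\dots,z_L)$, we write $z_{\le j}=(z_1,\dots,z_j)$, where $z_{\le0}$ is empty. A finite input sequence is called a word, and its entries are called letters.

## 2. Problem Formulation

Consider a digital controller

$$
x(t+1)=f_t(x(t),y(t)),\qquad u(t)=h_t(x(t)),\tag{1}
$$

with state $x(t)\in X=\{0,1\}^n$, input $y(t)\in Y=\{0,1\}^\ell$, and output $u(t)$ in a finite set. The maps $f_t$ and $h_t$ are periodic in $t$. The initial state and the input sequence are arbitrary, which accounts for references and disturbances.

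The controller is called *$N$-reconstructible* if, for every $t$ and whatever $x(t)$ is, the inputs and outputs at times $t,\dots,t+N-1$ determine $x(t+N)$. It then has the exact ARX model

$$
u(t)=\Phi_t\big(y(t-1),\dots,y(t-N),\,u(t-1),\dots,u(t-N)\big),\qquad t\ge N.
$$

We allow $N=\infty$, which imposes no condition.

At each step the server sends $u(t)$ to the actuator and receives it back as a fresh ciphertext. It may do the same with an additional message $v(t)$ of $\lfloor R(t+1)\rfloor-\lfloor Rt\rfloor$ bits, where $R\ge0$. Thus any $T$ consecutive steps carry between $\lfloor RT\rfloor$ and $\lceil RT\rceil$ additional bits. The case $R=0$ is output re-encryption, and $R=n$ allows re-encryption of the whole state at every step. The sensor and the actuator store no signals.

The plaintexts held by the server are divided into finitely many *levels*, as $z=(z_1,\dots,z_L)$. They obey

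$$
\begin{aligned}
z_j(t+1)&=A_{j,t}\,z_j(t)+\varphi_{j,t}\big(z_{\le j-1}(t),y(t),u(t),v(t)\big),\quad j=1,\dots,L,\\
(u(t),v(t))&=G_t(z(t)).
\end{aligned}\tag{2}
$$

Here $z_j(t)$ lies in a finite abelian group $Z_{j,t}$, possibly trivial, and $A_{j,t}:Z_{j,t}\to Z_{j,t+1}$ is additive. The maps $\varphi_{j,t}$ and $G_t$ are arbitrary, and $z(0)$ is an arbitrary function of $x(0)$. The system (2) has *memory* $B$ if

$$
\sum_{j=1}^L\log|Z_{j,t}|\le B,\qquad\forall t\ge0 .
$$

Work space used within one step is not counted. We call (2) an *implementation* of (1) if the two systems have the same output for all initial states and inputs.

Every arithmetic circuit of bounded multiplicative depth over a finite plaintext ring has the form (2). To see this, group the stored values by their depth. A new value of a given depth is a linear combination of stored values of that depth, plus a function of fresh signals and stored values of smaller depth. Hence (2) includes ARX models, periodic resets, and linear recursions with integer matrices. Bootstrapping removes the restriction to finitely many levels, so that (1) itself can be run with $n$ bits.

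**Problem 1.** Find the smallest $B^*=B^*(n,\ell,N,R)$ such that every $N$-reconstructible controller (1) has an implementation with rate $R$ and memory $B^*$, with no restriction on the finite number $L$. □

The next section answers this problem in terms of

$$
H:=\min\{N,\;n/R\}.
$$

## 3. Main Result

We begin with the upper bounds, which are elementary. The second one uses the set-valued observer of a finite automaton; see Özveren and Willsky (1990).

**Proposition 2.** If $H<\infty$, then $B^*\le2n+\ell H$. If $N<\infty$, then also $B^*\le2^n+n$. □

*Proof:* Divide time into epochs of equal length. The server keeps a running copy of $x(t)$, from which it computes $u(t)$. This copy takes $n$ bits and moves up one level at each step. At the last step of an epoch, it is replaced by a new copy computed only from the fresh signals of that epoch. The number of levels is therefore finite. The new copy can be obtained in three ways.

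(a) Use epochs of length $N$. Store the inputs of the epoch, together with one candidate for the state at the start of the epoch that is consistent with the outputs so far. The past outputs need not be stored, because the candidate and the inputs reproduce them. So the candidate can be updated when a new output arrives. By reconstructibility, the last candidate leads to the true state at the end of the epoch. The memory is $2n+\ell(N-1)$.

(b) If $R>0$, use epochs of length $\lceil n/R\rceil$. Send the state at the start of the epoch through $v$, and store the inputs meanwhile. At the end, run (1) from the received state. The sent and unsent bits together take $n$ bits, so the memory is $2n+\ell(\lceil n/R\rceil-1)$.

(c) Use epochs of length $N$. Store the set of current states consistent with the signals of the epoch, which takes $2^n$ bits. At the end of the epoch it has one element. ■

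For the lower bounds, the difficulty is that the linear recursions in (2) can keep information forever. The following observation separates that information from what is newly received. A *history* up to time $t_0$ consists of $x(0)$ and the inputs before $t_0$.

**Lemma 3.** Fix a level $j$ and a time $t_0$. There is a variable $\sigma(t)$, $t\ge t_0$, called the *summary*, with the following properties.

1. It takes at most $2^B$ values at each time.
2. Its initial value $\sigma(t_0)$ is determined by $z_{\le j-1}(t_0)$.
3. Its next value $\sigma(t+1)$ is determined by $t$, $\sigma(t)$, $y(t)$, $u(t)$ and $v(t)$.
4. The value $z_{\le j}(t)$ is determined by $t$, $\sigma(t)$ and the history up to $t_0$. □

*Proof:* Let $\zeta$ solve the $j$-th equation of (2) with $\zeta(t_0)=0$, and put $\sigma=(z_{\le j-1},\zeta)$. Properties 1–3 are immediate. Property 4 follows from

$$
z_j(t)=\zeta(t)+A_{j,t-1}\cdots A_{j,t_0}z_j(t_0).\qquad■
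$$

To explain how the lemma is used, we first take $R=0$ and a controller with two scalar states $(a,b)$ in a field. Let $k\ge2$, and divide time into *rounds* of $k+1$ steps. The controller is

$$
\begin{aligned}
&a^+=a,&&b^+=ab+y,&&u=0&&\text{in the first $k$ steps of a round},\\
&a^+=b,&&b^+=0,&&u=a&&\text{in the last step},
\end{aligned}\tag{3}
$$

where $^+$ denotes the next value. Starting from $b=0$, a round replaces $a$ by $P_w(a)$, where $P_w$ is the polynomial whose coefficients are the word $w$ of the first $k$ inputs. The controller is $2(k+1)$-reconstructible. However, a fresh copy of $a$ arrives only after the inputs that it has to multiply.

**Proposition 4.** Let $R=0$.

(i) Over $\mathbb F_q$ with $q\ge k$, every implementation of (3) has $B>k\log(q/k)$, and $B=(k+2)\log q$ is attained.

(ii) Over $\mathbb R$, let $|a|,|b|\le1/2$ and $|y|\le1/4$. In (2), take real vector spaces of total dimension at most $W$, linear maps $A_{j,t}$, and continuous maps $\varphi_{j,t}$. Then every implementation has $W\ge k$, and $W=k+2$ is attained. □

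*Proof:* For the upper bounds, store the inputs of the current round and $b(0)$ at level 1, and store $a$ at level 2. At the last step of a round, compute the new $a$ from level 1 and the re-encrypted output.

(i) Suppose that $B\le k\log(q/k)$. Set $b(0)=0$, and set the unused input at the end of each round to zero. We claim that, after $j\le L$ rounds, there are $k$ histories with the same $z_{\le j}$ and with distinct values of $a$. For $j=0$, take $k$ initial values of $a$.

Let the claim hold for $j-1$, with values $a^1,\dots,a^k$. Apply Lemma 3 at level $j$ from the start of the next round. The output is zero for $k$ steps. So the summary after these steps is a function $\chi(w)$ of the word $w$, and it is the same function for all $k$ histories. Some fiber $F$ of $\chi$ has at least $q^k2^{-B}\ge k^k$ elements.

By interpolation, the map $w\mapsto(P_w(a^1),\dots,P_w(a^k))$ is injective. Hence, for some $i$, there are $k$ words in $F$ with distinct values $P_w(a^i)$. Extend the $i$-th history by each of these words. The extensions all output $a^i$ in the last step, so they end with the same summary. By property 4 they have the same $z_{\le j}$, which proves the claim.

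For $j=L$, two histories have the same memory and different values of $a$. One of them produces a wrong output in the next round, which is a contradiction.

(ii) Suppose that $W<k$. The map $\chi$ is now continuous from a $k$-dimensional cube into $\mathbb R^W$. A continuous map of a compact metric space with finite fibers cannot lower the dimension (Hurewicz and Wallman, 1941, Theorem VI 7). So $\chi$ has an infinite fiber $F$, and the rest of the argument is unchanged. ■

Two further steps are needed for Problem 1. The messages $v$ must be allowed, and they may depend on every level. Also, to reach the range $2^{(1-\eta)n}$, the variable $b$ must occupy only a small part of the state.

We now construct the general controller. Take positive integers $d,\lambda,k,T$ with

$$
(d+1)\lambda\le n,\qquad kd\lambda\le\ell T .\tag{4}
$$

The state consists of a *register* $a$ of $d$ symbols from $\{0,1\}^\lambda$ and one further symbol $b$. The update sets any unused state bits to zero. Put $K=2^{d\lambda}$, and identify the register with an element of $\mathbb F_K$ through a basis over $\mathbb F_2$. For $w\in Y^T$, read the first $kd\lambda$ bits as the coefficients of a polynomial $P_w$ over $\mathbb F_K$ of degree less than $k$. Define

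$$
\psi_w(a):=\text{the first $\lambda$ bits of }P_w(a).
$$

For uniform $w$, the values of $\psi_w$ at any $k$ distinct points are independent and uniform, by interpolation.

A round now has $T+1$ steps. In the first $T$ steps, the controller outputs zero, keeps $a$, and computes $b=\psi_w(a)$ from the input word $w$. This needs no further storage: $\psi_w(a)$ is additive in $w$, so the contributions of the letters can be summed from zero. In the last step, the controller ignores its input, outputs the first symbol of $a$, deletes that symbol, and appends $b$.

This controller is $(d+1)(T+1)$-reconstructible. Indeed, a window of that length contains $d+1$ ends of rounds. The last $d$ of them output the register as it stood after the first, and the inputs then determine the later states.

Call $d$ consecutive rounds a *block*. During a block, the old register is output and entirely replaced. Consider a system (2) and a number $g\ge1$ such that

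$$
\lceil R(T+1)\rceil\le g,\qquad B\le kg,\qquad k\le2^{d(\lambda-13g)},\tag{5}
$$

and put

$$
\Lambda:=2^{(4d+1)g},\qquad\delta:=4d\,2^{-g}.
$$

Since $k\ge1$, (5) gives $K/\Lambda\ge2^g$.

We do not assume that (2) is correct. Instead, we feed the true output of the controller to the maps $\varphi_{j,t}$, while $v$ is still generated by $G_t$. This run coincides with the actual run until the first error. The ignored inputs are fixed arbitrarily.

The next lemma states that the new register cannot be confined to a short list, even with full knowledge of the history before the block.

**Lemma 5.** Assume (4) and (5), and take a summary that starts at the beginning of a block. Let $\nu$ be a measure of total mass at most one on histories $\omega$ up to that time. Suppose that these histories have the same initial summary, and that each value of the register has mass at most $\Lambda/K$. Draw the $d$ words of the block independently and uniformly. Let $a_d$ and $\sigma_d$ be the register and the summary at its end. Then, for any sets $\mathcal L(\omega,\sigma)$ of size at most $K/\Lambda$,

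$$
\Pr\big[a_d\in\mathcal L(\omega,\sigma_d)\big]\le\delta ,
$$

where $\Pr$ is the product of $\nu$ and the law of the words. □

*Proof:* Number the rounds by $i=0,\dots,d-1$. For round $i$, let $a_i$ and $\sigma_i$ be the initial register and summary, $w_i$ the word, and $\tau_i$ the bits sent through $v$. Let $\chi_i$ be the summary before the last step, and let $b_i=\psi_{w_i}(a_i)$ be the new symbol.

By Lemma 3, $\chi_i=F_i(\sigma_i,\tau_i,w_i)$ for some map $F_i$. Moreover, $\sigma_{i+1}$ is a function of $\chi_i$, $\tau_i$ and the $(i+1)$-th symbol of $a_0$. By (5), $\tau_i$ has at most $2^g$ values.

Put $\theta=2^{3g}$. With $w$ uniform, define

$$
\begin{aligned}
p_i(\chi\mid\sigma,\tau)&:=\Pr_w[F_i(\sigma,\tau,w)=\chi],\\
E_i(\sigma,\tau,\chi,a)&:=\Big\{b:\ \Pr_w[F_i(\sigma,\tau,w)=\chi,\ \psi_w(a)=b]>\theta2^{-\lambda}p_i(\chi\mid\sigma,\tau)\Big\}.
\end{aligned}
$$

Summing over $b$ shows that $|E_i(\sigma,\tau,\chi,a)|\le2^\lambda/\theta$. Call round $i$ *bad* if $b_i\in E_i(\sigma_i,\tau_i,\chi_i,a_i)$, and *good* otherwise.

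*Step 1: comparison with an ideal process.* In the ideal process, each round draws $\tau_i$ uniformly, draws $\chi_i$ from $p_i(\cdot\mid\sigma_i,\tau_i)$, and draws $b_i$ uniformly and independently. The register and the summary are then updated as before.

In the actual process, round $i$ can produce a given triple $(\tau,\chi,b)$ only if $F_i(\sigma_i,\tau,w_i)=\chi$ and $\psi_{w_i}(a_i)=b$. If the triple makes the round good, its probability given the past is thus at most $\theta2^{-\lambda}p_i(\chi\mid\sigma_i,\tau)$. This is at most $2^g\theta=2^{4g}$ times its ideal probability. Therefore, for any event $\mathcal E$ determined by $\omega$ and the triples of the first $i\le d$ rounds,

$$
\Pr[\mathcal E,\text{ the first $i$ rounds are good}]\le2^{4gd}\,\Pr\nolimits_{\rm ideal}[\mathcal E].\tag{6}
$$

In the ideal process, $a_d=(b_0,\dots,b_{d-1})$ is uniform and independent of $(\omega,\sigma_d)$. Hence

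$$
\Pr[a_d\in\mathcal L(\omega,\sigma_d),\text{ all rounds are good}]\le2^{4gd}/\Lambda=2^{-g}.\tag{7}
$$

*Step 2: likely registers.* Let $\mathcal L_i(\sigma)$ be the set of values $a$ with

$$
\Pr[a_i=a\mid\sigma_i=\sigma]>\frac1{k\theta},
$$

taken to be empty if $\sigma$ has mass zero. It has at most $k\theta$ elements.

Suppose for the moment that $a_0$ is uniform in the ideal process. The register $a_i$ consists of the last $d-i$ symbols of $a_0$ and of $b_0,\dots,b_{i-1}$. None of these affects $\sigma_i$, so $a_i$ is uniform and independent of $\sigma_i$. Under $\nu$, the law of $a_0$ is at most $\Lambda$ times the uniform law. By (6) and (5),

$$
\Pr[a_i\in\mathcal L_i(\sigma_i),\text{ the first $i$ rounds are good}]
\le\frac{2^{4gd}\Lambda k\theta}{K}\le2^{(8d+4)g-13dg}\le2^{-g}.\tag{8}
$$

*Step 3: unlikely registers.* Fix a value $\sigma$ of $\sigma_i$ of positive mass. Let $\mu(a)=\Pr[a_i=a\mid\sigma_i=\sigma]$ for $a\notin\mathcal L_i(\sigma)$, and let $\mu(a)=0$ otherwise. For fixed $\tau$ and $\chi$, put

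$$
J_{\tau,\chi}(w):=\sum_a\mu(a)\,\mathbf 1\big[\psi_w(a)\in E_i(\sigma,\tau,\chi,a)\big].
$$

Expand the $k$-th power and use the independence of $\psi_w$ at $k$ distinct points. This gives

$$
\mathbb E_w J_{\tau,\chi}^k
\le\sum_{a^1,\dots,a^k}\mu(a^1)\cdots\mu(a^k)\,\theta^{-|\{a^1,\dots,a^k\}|}
\le\Big(\frac2\theta\Big)^k .
$$

For the last inequality, sum over $a^k,a^{k-1},\dots,a^1$ in turn. In each sum, the values that differ from all earlier entries contribute a factor of at most $1/\theta$. The repeated values have total mass at most $k/(k\theta)=1/\theta$.

There are at most $2^B$ values of $\chi$, so Jensen's inequality and (5) give

$$
\mathbb E_w\max_\chi J_{\tau,\chi}\le\Big(\sum_\chi\mathbb E_wJ_{\tau,\chi}^k\Big)^{1/k}\le2^{B/k}\,\frac2\theta\le2\cdot2^{-2g}.
$$

The word $w_i$ is independent of $(a_i,\sigma_i)$. If the round is bad, then for at least one $\tau$,

$$
\psi_{w_i}(a_i)\in E_i\big(\sigma,\tau,F_i(\sigma,\tau,w_i),a_i\big).
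$$

For a fixed $\tau$, the value $F_i(\sigma,\tau,w_i)$ does not depend on $a_i$. Summing over the at most $2^g$ values of $\tau$ and averaging over $\sigma$, we obtain

$$
\Pr[a_i\notin\mathcal L_i(\sigma_i),\text{ round $i$ is bad}]\le2\cdot2^{-g}.\tag{9}
$$

By (8) and (9), round $i$ is the first bad round with probability at most $3\cdot2^{-g}$. Together with (7), the probability in the lemma is at most $(3d+1)2^{-g}\le\delta$. ■

We can now state the main result. A *randomized* system (2) is a random choice of such a system, independent of the initial state and the inputs.

**Theorem 6.** For every $\eta\in(0,1)$, there are $c,C>0$, depending only on $\eta$, with the following property. Suppose that $H=\min\{N,n/R\}$ satisfies

$$
H\ge C,\qquad \ell H\le2^{(1-\eta)n}.
$$

(i) The worst-case memory satisfies

$$
c\,(n+\ell H)\le B^*(n,\ell,N,R)\le2n+\ell H .
$$

(ii) If also $\ell H\ge Cn$, then there is an $N$-reconstructible controller for which the following holds. Draw the initial state and the inputs independently and uniformly. Then any randomized system (2) with $L$ levels, rate $R$ and memory $c\ell H$ reproduces the outputs of the first $\lfloor(L+1)H\rfloor$ steps with probability at most $(L+1)2^{-cn}$. □

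*Proof:* The upper bound is Proposition 2. The controller $x^+=x$, $u=x$ is $1$-reconstructible and shows that $B^*\ge n$.

*Parameters.* Put

$$
d=\Big\lceil\frac4\eta\Big\rceil,\qquad\kappa=\frac{\eta}{200(d+1)},\qquad c=\frac{\kappa^2}8 .
$$

If $\ell H<2n/\kappa$, then (i) follows from $B^*\ge n$. So assume that $\ell H\ge2n/\kappa$, which also covers (ii) when $C\ge2/\kappa$. Choose

$$
\lambda=\Big\lfloor\frac n{d+1}\Big\rfloor,\qquad g=\frac{\eta\lambda}{52},\qquad T=\lfloor\kappa H\rfloor-1,\qquad k=\Big\lfloor\frac{\ell T}{d\lambda}\Big\rfloor .
$$

The hypotheses imply $n\ge\log C$. Hence, for $C$ large enough,

$$
T\ge\frac{\kappa H}2,\qquad g\ge\kappa n+1,\qquad d(\lambda-13g)\ge(1-\eta)n,\qquad\delta\le2^{-cn}<1 .
$$

Since $\ell T\ge n\ge d\lambda$, we have $k\ge1$, and (4) holds. The controller is $N$-reconstructible, because $(d+1)(T+1)\le H\le N$. The first and third conditions of (5) follow from $R(T+1)\le\kappa n$ and $k\le\ell H$. Finally,

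$$
kg\ge\frac{\ell T}{2n}\,\kappa n\ge\frac{\kappa^2}4\,\ell H .
$$

This is at least $c(n+\ell H)$, so it suffices to consider systems with $B\le kg$. For them, Lemma 5 applies.

Let $\alpha_j$ be the register after $j$ blocks, and let $V_j$ be the value of $z_{\le j}$ at that time. In block $j$ we use the summary at level $j$. Its initial value is determined by $V_{j-1}$. Its final value and the history before the block determine $V_j$.

*Proof of (i).* We claim that, for each $j\le L$, some value of $V_j$ occurs together with more than $K/\Lambda$ values of $\alpha_j$. This holds for $j=0$, since $V_0$ is empty.

Let it hold for $j-1$. Choose one history for each of these registers, and let $\nu$ be uniform on them. Let $\mathcal L(\omega,\sigma)$ consist of all values of $\alpha_j$ that occur together with the value of $V_j$ determined by $(\omega,\sigma)$. The new register always belongs to this list. If the claim failed for $j$, Lemma 5 would give $1\le\delta$. This proves the claim.

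For $j=L$, two histories have the same memory and different registers. Continue them with the same inputs. The controller outputs its register during the next block, so (2) cannot be correct on both. Thus $B^*\ge kg\ge c(n+\ell H)$.

*Proof of (ii).* Condition on the choice of the system and on the ignored inputs. Call a value $a$ *heavy* for $V_j$ if $\Pr[\alpha_j=a\mid V_j]>\Lambda/K$. There are at most $K/\Lambda$ heavy values. Let $\pi_j$ be the probability that $\alpha_j$ is heavy for $V_j$. Since $\alpha_0$ is uniform, $\pi_0=0$.

Given $V_{j-1}$, let $\nu$ be the conditional law of the history, restricted to the event that $\alpha_{j-1}$ is not heavy. Apply Lemma 5 with the lists of values that are heavy for $V_j$, and average over $V_{j-1}$. This gives $\pi_j\le\pi_{j-1}+\delta$, and hence $\pi_L\le L\delta$.

If no error has occurred in the first $L$ blocks, the outputs of (2) in block $L+1$ are a function of $V_L$ and of new independent inputs. They are correct only if they spell $\alpha_L$. The probability that this guess is right while $\alpha_L$ is not heavy is at most $\Lambda/K\le\delta$. So the first $L+1$ blocks are free of errors with probability at most $(L+1)\delta$. Each block has at most $H$ steps, which completes the proof. ■

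**Corollary 7.** If only the output is re-encrypted, then for one-bit inputs

$$
\sup_{N<\infty}B^*(n,1,N,0)=2^{\,n-o(n)}.\qquad□
$$

*Proof:* The upper bound is in Proposition 2. For the lower bound, apply Theorem 6 with $N=\lfloor2^{(1-\eta)n}\rfloor$ for each fixed $\eta$. ■

We next discuss what Theorem 6 means for encrypted control. In its range, there are two worst-case optimal designs up to constant factors. For $R\le n/N$, the additional re-encryption brings no gain, and the server should store the inputs of the ARX window. For $R\ge n/N$, it should send the state through the actuator piece by piece, and the memory is of order $n+\ell n/R$. In particular, one additional bit per step lowers the worst case in Corollary 7 from $2^{n-o(n)}$ to at most $3n$.

**Remark 8.** On a finite state set, the observer assumption of Hong et al. (2025) gives a map $f_o$ that agrees with the controller when $u$ is its output, and that forgets its initial state after finitely many steps. Restarting one copy of $f_o$ in each epoch, as in Proposition 2, then gives an implementation with $R=0$ and $2n$ bits. The same holds for any realization with more state bits. Hence the hard controllers of Theorem 6 with $R=0$ have exact ARX models, but no realization in observer form with fewer than $c\ell N/2$ state bits. □

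**Remark 9.** Some cryptosystems allow long chains of multiplications by fresh ciphertexts. To cover them, let the memory consist of at most $W$ elements of $\mathbb F_q$, and let the matrices $A_{j,t}$ depend on $(z_{\le j-1},y,u,v)$. Lemma 3 remains true if the summary also contains the product $A_{j,t-1}\cdots A_{j,t_0}$. The summary then has at most $W^2+W$ field elements. So the lower bounds on $B$ hold for $(W^2+W)\log q$, and the gap in Corollary 7 remains exponential. □

**Remark 10.** A tolerance on the output acts as an additional re-encryption rate. Take the plant $x_p(t+1)=u(t)$, let $y$ be an external reference, and code the outputs of (1) as integers. Extend $f_t$ and $h_t$ to bounded continuous maps that are constant in $x$ within distance $1/3$ of each point of $X$. Small state perturbations then leave $u$ unchanged, and the stability condition of Hong et al. (2025) holds for every reference.

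Let the actuator accept multiples of $\Delta$, where $1/\Delta$ is an integer. Suppose that a system (2) with only output re-encryption keeps $x_p$ within $\epsilon<1/2$ of its nominal value, for all references and initial states in $X$. Its output splits into the exact output and a deviation, which can be regarded as $v$. It is therefore an implementation with $R=\lceil\log(1+2\lfloor\epsilon/\Delta\rfloor)\rceil$, and Theorem 6 applies with this rate. The external reference, which is absent in Hong et al. (2025), is essential here. □

## 4. Typical Controller Case

The controller in Section 3 was designed to be hard. This section shows that the cost $\ell n/R$ is also typical when the input is at least as long as the state. Consider the time-invariant controller

$$
x(t+1)=f(x(t),y(t)),\qquad u(t)=\text{the first $m$ bits of }x(t),\tag{10}
$$

where $m\ge1$. Reconstructibility is not assumed.

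**Theorem 11.** Suppose that

$$
\ell\ge n,\qquad\max\{m,\log(2\ell)\}\le R\le n/100 .
$$

For all but a fraction $o(1)$ of the maps $f:X\times Y\to X$, the least memory $B(f)$ of an implementation of (10) with rate $R$ satisfies

$$
\frac{\ell n}{800R}\le B(f)\le\frac{2\ell n}R .
$$

The fraction tends to zero as $n\to\infty$, uniformly in $\ell$, $m$ and $R$. □

*Proof:* The upper bound follows from construction (b) in Proposition 2. For the lower bound, draw $f$ uniformly, let $n$ be large, and put

$$
T=\Big\lfloor\frac n{100R}\Big\rfloor,\qquad s=\lceil2^{n/8}\rceil,\qquad\gamma=2^{-n/50-1}.
$$

For sets $S,S'\subset X$ with $|S|=s$ and $|S'|=s^2$, say that $(S,S')$ *captures* a word $w\in Y^T$ if $w$ drives at least $\gamma s$ states of $S$ into $S'$. We show that the following hold with probability $1-o(1)$.

- (P1) Any two distinct states give different outputs after some input letter.
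- (P2) Every map $f(\cdot,y)$ is at most $2\ell$-to-one.
- (P3) No pair $(S,S')$ captures more than $2^{3\ell T/4}$ words.

By union bounds, (P1) fails with probability at most $4^n2^{-2^\ell}$, and (P2) fails with probability at most $2^{n+\ell}/(2\ell)!$. Both tend to zero. A composition of at most $T$ maps as in (P2) has fibers of size at most

$$
(2\ell)^T\le2^{RT}\le2^{n/100}=:D .
$$

Suppose that $(S,S')$ violates (P3). We can then choose captured words $w_1,\dots,w_M$, with $M=s^2$, such that each $w_i$ has a letter $y_i$ that occurs exactly once in $w_i$ and in no earlier word.

Indeed, at each stage at most $MT\le2^{\ell/2}$ letters have been used. Consider the words in which every letter is either used or repeated. Such a word is specified by its pattern of equal letters, for which there are at most $T^T$ choices, and by its letters, for which there are at most $2^{\ell T/2}$ choices. Since $T^T2^{\ell T/2}\le2^{3\ell T/4}$, a suitable captured word remains.

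Now fix $(S,S')$ and such a sequence of words, and expose the maps $f(\cdot,y)$ word by word. For $w_i$, expose $f(\cdot,y_i)$ last. Suppose that the other letters of $w_i$ satisfy (P2). Let $S_1$ be the image of $S$ under the part of $w_i$ before $y_i$, and let $S_2$ be the preimage of $S'$ under the part after $y_i$. Then $|S_1|\le s$ and $|S_2|\le s^2D$.

If $w_i$ is captured, the random map $f(\cdot,y_i)$ sends at least $r:=\lceil\gamma s/D\rceil$ points of $S_1$ into $S_2$. The conditional probability of this is at most

$$
\binom sr\Big(\frac{s^2D}{2^n}\Big)^r\le\Big(\frac{s^3D}{2^n}\Big)^r\le2^{-r}.
$$

There are at most $2^{2nM}$ pairs $(S,S')$ and $2^{\ell TM}$ sequences of words. So (P2) holds and (P3) fails with probability at most $2^{(2n+\ell T-r)M}$. This tends to zero, because $r\ge2^{0.095n-1}$ and $\ell T\le D$.

Fix a map $f$ with (P1) and (P3), and suppose that it has an implementation with $B<\ell T/4$. We claim that, for each $j\le L$, there are $s$ histories up to time $jT$ with the same $z_{\le j}$ and distinct states. For $j=0$, take $s$ initial states.

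Let the claim hold for $j-1$, with state set $S$, and suppose that it fails for $j$. Apply Lemma 3 at level $j$ over the next $T$ steps. A final summary $\sigma$ and one of the $s$ histories determine $z_{\le j}$, and each value of $z_{\le j}$ occurs with fewer than $s$ states. Hence the final states that occur with $\sigma$ lie in a set $S'(\sigma)$ of size $s^2$.

The signals $(u,v)$ carry at most $mT+\lceil RT\rceil\le n/50+1$ bits in these steps. So, for each word $w$, at least $\gamma s$ of the histories produce the same signals, and hence the same final summary $\sigma$. Thus $(S,S'(\sigma))$ captures $w$. Counting all words by (P3) gives

$$
2^{\ell T}\le2^B\,2^{3\ell T/4},
$$

which contradicts $B<\ell T/4$. This proves the claim.

For $j=L$, two distinct states occur with the same memory, which is impossible by (P1). Therefore $B(f)\ge\ell T/4\ge\ell n/(800R)$. ■

**Remark 12.** Theorem 6(i) also holds within the class of time-invariant controllers, if $H$ exceeds a constant and $\ell H\le2^{n/4}$. Apply its construction with $\lfloor n/2\rfloor$ state bits and $\eta=1/3$, and add the position in the round to both the state and the output. When this counter starts from zero, its value is a known function of time, so the lower bound is unaffected. □

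## 5. Numerical Example

The constants in Theorems 6 and 11 have not been optimized, but Proposition 4 is close to sharp at ordinary word lengths. Take the controller (3) over the prime field with $q=2^{61}-1$, and let $k=1024$. Its two states occupy $122$ bits, which is all the plaintext that a server with bootstrapping has to keep.

With output re-encryption and any bounded multiplicative depth, Proposition 4 requires more than $52{,}223$ bits. Storing the input window takes at most $62{,}586$ bits. Thus no exact reformulation of the form (2) saves as much as 17% over the window, and each one needs more than 400 times the memory of the original controller.

## 6. Conclusion

We have determined the worst-case memory needed to run a nonlinear digital controller exactly with bounded multiplicative depth. In the range of Theorem 6, it is $n+\ell\min\{N,n/R\}$ up to a constant factor. In the worst case, the input history of the ARX approach can therefore be shortened by more than a constant factor only through more re-encryption. With output re-encryption alone, the cost can be exponentially larger than with bootstrapping.

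The bounds count plaintext bits and do not address computation time or ciphertext packing. They also do not exclude cheaper approximate implementations of a particular smooth controller. Finding the memory cost of such implementations, and the exact constant in Theorem 6, remain open.
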